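# Sliced Steering to a Gaussian without Full Actuation: Polynomial versus Polylogarithmic Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced optimal transport control moves the state law of a linear system toward a target by means of one-dimensional transport maps. For underactuated systems, Ito and Dong realize each sliced displacement over a short interval by inverting a local Gramian. We determine the energy cost of this design and construct a much cheaper one. We consider a controllable time-invariant system of dimension $n$ and controllability index $\nu\ge2$, with a nondegenerate Gaussian target, in drift-free coordinates that whiten the target. From an initial law of finite relative entropy $H$, the goal is a terminal sliced Wasserstein error of at most $\varepsilon\sqrt H$. For the finite-step controller with the averaged update and step sizes in $[0,n)$, the worst-case ratio of energy to $H$ is $\varepsilon^{-4(\nu-1)}$ up to logarithmic factors, after optimizing the partition and the step sizes. We then give a continuous-time sliced feedback whose projection directions follow an adjoint equation and do not depend on the initial law. Its finely sampled implementations, and a closed-loop solution obtained as their limit, reach the same goal with ratio $O(\log^n(1/\varepsilon))$. Repeating the construction steers every nondegenerate Gaussian initial law exactly to the target with finite energy.

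**Keywords:** Sliced optimal transport, distribution steering, underactuated systems, control energy, relative entropy

## 1 Introduction

In distribution steering, a control input must carry a random state from one probability law to another. For a controllable linear system, the least expensive input is obtained from a quadratic optimal transport problem in coordinates determined by the reachability Gramian [CGP17]. This solution does not require full actuation, but it does require a transport map on the whole state space.

Ito and Dong [ID26a, ID26b] replace that map by the monotone maps between one-dimensional projections of the current and target laws. The resulting velocity can point in any direction, so their continuous-time feedback needs an input matrix of full row rank. For other controllable systems they propose a finite-step controller, which reproduces a sliced iteration at the sampling instants. They observe that the local Gramians degenerate as the partition is refined, so that no finite-energy limit should be expected in general. This raises two questions. How much energy does the finite-step controller need for a given accuracy? Is that cost forced by underactuation?

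We address both questions for Gaussian targets and initial laws of finite relative entropy, measuring the squared error and the energy relative to that entropy. Theorem 1 treats the averaged finite-step controller in target-whitening coordinates, with step sizes in $[0,n)$. Its worst-case cost at accuracy $\varepsilon$ is $\varepsilon^{-4(\nu-1)}$ up to logarithms, where $\nu\ge2$ is the controllability index. The lower bound holds even if the partition and step sizes are tailored to the initial law.

Theorem 2 reduces the cost to $O(\log^n(1/\varepsilon))$ with a sliced feedback that inverts no Gramian. The main tool is Proposition 1. When mass moves obliquely to the slicing direction, the relative entropy acquires a term of indefinite sign. If the directions follow an adjoint equation, the sliced discrepancy acquires the opposite term, and the sum of the two quantities pays for the control energy. Theorem 3 uses this to steer all nondegenerate Gaussian initial laws exactly, with finite energy and a single schedule. Proposition 3 shows that, under underactuation, no schedule of uniformly well-conditioned slicing coordinates can do so within this feedback class.

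Entropy was used to study projection-based transfer to a standard Gaussian in [PKD07, Bon13]. Cozzi and Santambrogio [CS25] used it to prove an $O(1/t)$ bound on the squared sliced distance along the sliced Wasserstein flow with an isotropic Gaussian target. That argument is the closest predecessor of ours, and the isotropic case of Lemma 2 is a discrete version of it. Rates for randomized slice matching from a Gaussian to an isotropic Gaussian appear in [TBN26]. In all of these works, mass can move in every direction. Stabilization of Gaussian laws for controllable systems by density feedback, without slicing, is studied in [WLF26]. For general targets, the uniformly sliced flow can fail to converge even under full actuation [ChSe27].

Section 2 fixes the setting and Section 3 develops the entropy inequality. Section 4 analyzes the finite-step controller, and Section 5 constructs the new feedback. The more technical proofs are collected in the appendices.

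## 2 Preliminaries and Problem Formulation

### 2.1 Normalized coordinates

Consider $\dot x=Ax+Bu$ in $\mathbb R^n$ on $[0,1]$, with $(A,B)$ controllable. The controllability index $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. The system is underactuated exactly when $\nu\ge2$.

The target is $\rho_1=\mathcal N(m_1,\Sigma_1)$ with $\Sigma_1\succ0$. Set
$$
z(t)=\Sigma_1^{-1/2}\big(e^{A(1-t)}x(t)-m_1\big),\qquad C_t=\Sigma_1^{-1/2}e^{A(1-t)}B .
$$
Then $\dot z=C_tu$, and the target for $z(1)$ is $\gamma=\mathcal N(0,I)$. Let $\mu_t$ be the law of $z(t)$. When $\Sigma_1$ is the reachability Gramian, these are the coordinates of [ID26b] up to a translation.

For an interval $\mathcal I\subset[0,1]$, write
$$
Q_t=C_tC_t^\top,\quad q_+=\max_t\|Q_t\|,\quad \mathcal G(\mathcal I)=\int_{\mathcal I}Q_t\,dt,\quad \mathcal E_u(\mathcal I)=\int_{\mathcal I}\mathbb E|u(t)|^2dt,
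$$
and let $\mathcal E_u=\mathcal E_u([0,1])$. The letters $c$ and $K$ denote positive constants that depend only on $(A,B,\Sigma_1)$ and may change between occurrences.

By [Sei88], the least eigenvalue of $\int_0^he^{At}BB^\top e^{A^\top t}dt$ has exact order $h^{2\nu-1}$ as $h\to0$. The matrix $\mathcal G(\mathcal I)$ is congruent to this Gramian with $h=|\mathcal I|$, through matrices that are uniformly bounded together with their inverses. Hence
$$
c\,|\mathcal I|^{2\nu-1}\le\lambda_{\min}(\mathcal G(\mathcal I))\le K|\mathcal I|^{2\nu-1}.\tag{1}
$$

### 2.2 Sliced fields and relative entropy

Let $\sigma$ be the uniform probability measure on the sphere $\mathcal S^{n-1}$. For any $\theta\in\mathbb R^n$, let $\mu_\theta$ be the image of $\mu$ under $z\mapsto\theta^\top z$. The sliced Wasserstein distance $r(\mu)$ to the target is given by
$$
r(\mu)^2=\int W_2^2(\mu_\omega,\gamma_\omega)\,\sigma(d\omega).
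$$

**Definition 1 (Sliced field).** Let $\mu$ be absolutely continuous with finite second moment. For $\theta\ne0$, let $\mathcal T^\theta_\mu$ be the monotone map from $\mu_\theta$ to $\gamma_\theta$, and set
$$
a_\mu^\theta(z)=\theta^\top z-\mathcal T_\mu^\theta(\theta^\top z),\qquad w_\mu(\theta)=\tfrac12\|a^\theta_\mu\|^2_{L^2(\mu)}=\tfrac12W_2^2(\mu_\theta,\gamma_\theta).
$$
Both are zero for $\theta=0$. For an $n\times n$ matrix $L$, define
$$
g_L[\mu](z)=\int a_\mu^{L\omega}(z)\,L\omega\,\sigma(d\omega),\qquad J_L(\mu)=\int w_\mu(L\omega)\,\sigma(d\omega).
$$

The field $g_I$ is the sliced discrepancy field of [ID26b], and $g_L$ is that field computed in the coordinates $L^\top z$ and multiplied by $L$. We have $J_{RI}=R^2r^2/2$ for scalars $R>0$, and
$$
\|g_L[\mu]\|_{L^2(\mu)}^2\le2\|L\|^2J_L(\mu).\tag{2}
$$

Let $H(\mu)=\mathrm{KL}(\mu\,|\,\gamma)$. For a law on a subspace, the reference is the standard Gaussian of that subspace. Functionals of a random vector are understood to act on its law. We use the chain rule, convexity and narrow lower semicontinuity of $H$, the bound $H((1+f)\gamma)\le\|f\|^2_{L^2(\gamma)}$, and Talagrand's inequality on the line [Tal96]:
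$$
W_2^2\big(\pi,\mathcal N(0,s^2)\big)\le2s^2\,\mathrm{KL}\big(\pi\,|\,\mathcal N(0,s^2)\big).\tag{3}
$$

### 2.3 Problem formulation

**Problem 1.** Given $\varepsilon\in(0,1/2]$, find a controller based on the fields $g_L[\mu_t]$, with parameters independent of $\mu_0$, such that
$$
r(\mu_1)^2\le\varepsilon^2H(\mu_0)\tag{4}
$$
whenever $H(\mu_0)<\infty$. Make the worst-case ratio $\mathcal E_u/H(\mu_0)$ as small as possible.

The entropy is a natural unit here. Full-dimensional optimal transport attains zero error with energy at most $KW_2^2(\mu_0,\gamma)\le2KH(\mu_0)$. Any growth of the ratio as $\varepsilon\to0$ is therefore a cost of the sliced design.

## 3 An Entropy Inequality for Moving Directions

In this section $X\sim\mu$ with $H=H(\mu)<\infty$. We abbreviate $a^\theta=a_\mu^\theta(X)$, $T^\theta=\mathcal T^\theta_\mu(\theta^\top X)$ and $w=w_\mu$. Define
$$
\xi(\theta)=\mathbb E[a^\theta X]-\frac{\theta}{|\theta|^2}\,\mathbb E[a^\theta T^\theta],\qquad\xi(0)=0 .
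$$
Note that $\theta^\top\xi(\theta)=2w(\theta)$. This vector governs both the change of $w$ when the direction moves and the change of $H$ when the mass moves.

**Lemma 1 (Adapted coupling).** For every $\theta\in\mathbb R^n$ there is a function $Y$ of $X$ such that
$$
Y\sim\gamma,\qquad\theta^\top(X-Y)=a^\theta,\qquad\mathbb E|X-Y|^2\le2H,\qquad\mathbb E[a^\theta(X-Y)]=\xi(\theta).
$$
Consequently $|\mathbb EX|^2\le 2H$, $w(\theta)\le|\theta|^2H$ and $|\xi(\theta)|\le w(\theta)+H$. Moreover, for all $b\in\mathbb R^n$,
$$
w(\theta+b)\le2w(\theta)+2|b|^2H.\tag{5}
$$

*Proof.* We use the triangular coupling of [Tal96]. Take an orthonormal basis whose first vector points along $\theta$, or any basis if $\theta=0$. Let $Y_i$ be the image of $X_i$ under the monotone map from its conditional law given $X_1,\dots,X_{i-1}$ to $\mathcal N(0,1)$. Then $Y\sim\gamma$ and $\theta^\top(X-Y)=a^\theta$. Applying (3) to each conditional law and using the chain rule gives $\mathbb E|X-Y|^2\le2H$.

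For $\theta\neq0$, the variable $a^\theta$ is almost surely a function of $T^\theta=\theta^\top Y$. Since $\mathbb E[Y\mid\theta^\top Y]=\theta T^\theta/|\theta|^2$, the formula for $\xi$ follows. The remaining bounds follow from Cauchy–Schwarz and $2w(\theta+b)\le\mathbb E|a^\theta+b^\top(X-Y)|^2$. ∎

**Lemma 2 (Entropy after an oblique step).** Let $M\succeq0$ be symmetric with $\|M\|\|L\|^2<1$, and let $X'=X-Mg_L[\mu](X)$. With $\theta=L\omega$,
$$
H(X')\le H-\int(M\theta)^\top\xi(\theta)\,\sigma(d\omega)+\int|M\theta|^2w(\theta)\,\sigma(d\omega).\tag{6}
$$

*Proof.* See Appendix A. ∎

If $M$ is a multiple of the identity, the first integral in (6) is nonnegative. For general $M$ it has no sign. We cancel it by moving each direction from $\theta$ to $\theta+M\theta$. Put $V_L=H+J_L$.

**Proposition 1 (Dissipation with moving directions).** Let $R\ge1$ and $\beta\le1/(2R^2)$. Suppose that
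$$
\|L\|\le R,\qquad0\preceq M\preceq\beta I,\qquad\|L'-L-ML\|\le R\beta^2 .
$$
With $g=g_L[\mu](X)$ and $X'=X-Mg$,
$$
V_{L'}(X')+\mathbb E[g^\top Mg]\le(1+14R^4\beta^2)\,V_L(X).\tag{7}
$$

*Proof.* Fix $\omega$. Put $\theta=L\omega$, $\theta'=L'\omega$, $b=\theta'-\theta$, $\delta=-Mg$ and $J=J_L(\mu)$, and take $Y$ from Lemma 1. Since $\theta'^\top Y\sim\gamma_{\theta'}$,
$$
w_{X'}(\theta')\le\tfrac12\mathbb E\big|\theta'^\top(X'-Y)\big|^2=\tfrac12\mathbb E\big|a^\theta+b^\top(X-Y)+\theta'^\top\delta\big|^2 .
$$
The right side equals $w(\theta)+(M\theta)^\top\xi(\theta)+\mathbb E[a^\theta\theta^\top\delta]$ plus three remainders. We have $|b|\le2R\beta$, $|\theta'|\le2R$ and, by (2), $\mathbb E|\delta|^2\le2R^2\beta^2J$. The remainders therefore satisfy
$$
\begin{aligned}
(b-M\theta)^\top\xi(\theta)&\le R\beta^2\,(w(\theta)+H),\\
\mathbb E[a^\theta b^\top\delta]&\le2R^2\beta^2\,(w(\theta)+J),\\
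\tfrac12\mathbb E|b^\top(X-Y)+\theta'^\top\delta|^2&\le8R^2\beta^2H+8R^4\beta^2J .
\end{aligned}
$$
Integrate in $\omega$, using $\int\mathbb E[a^\theta\theta^\top\delta]\,d\sigma=-\mathbb E[g^\top Mg]$, and add (6). The terms $(M\theta)^\top\xi(\theta)$ cancel. The last integral in (6) is at most $R^2\beta^2J$, and all remainders together are at most $14R^4\beta^2(H+J)$. ∎

These proofs use only that $L\omega$ is a bounded random vector in the state space. They apply unchanged when the state space is a subspace $E$, the operator $M$ acts on $E$, and $L,L'$ have range in $E$.

## 4 Energy of the Finite-Step Controller

Choose a partition $0=t_0<\dots<t_N=1$ and step sizes $\alpha_k\in[0,n)$. On $[t_k,t_{k+1})$, the finite-step controller with the averaged update [ID26b, Algorithm 1] applies
$$
u(t)=C_t^\top\mathcal G_k^{-1}\delta_k,\qquad\delta_k=-\alpha_k\,g_I[\mu_{t_k}](z(t_k)),\qquad\mathcal G_k=\mathcal G([t_k,t_{k+1}]).\tag{8}
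$$
Thus $z(t_{k+1})=z(t_k)+\delta_k$. The limiting step size $n$ would remove a translation in one step. For $\alpha_k<n$, the update map is $(1-\alpha_k/n)\,\mathrm{Id}$ plus a monotone map. Its inverse is Lipschitz, so absolute continuity is preserved and (8) is well defined.

**Theorem 1 (Cost of finite-step steering).** Let $\nu\ge2$.

(a) For each $\varepsilon\in(0,1/2]$ there are a partition and step sizes such that, for every $\mu_0$ with $H(\mu_0)<\infty$, the controller (8) satisfies (4) and
$$
\mathcal E_u\le K\varepsilon^{-4(\nu-1)}H(\mu_0).
$$

(b) For each sufficiently small $\varepsilon$ there is a law $\mu_0\ne\gamma$, with $d\mu_0/d\gamma$ smooth and valued in $[1/2,3/2]$, that has the following property. For every partition and all step sizes in $[0,n)$ for which (8) satisfies (4),
$$
\mathcal E_u\ge c\,\frac{\varepsilon^{-4(\nu-1)}}{\log^{4\nu-3}(1/\varepsilon)}\,H(\mu_0).
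$$

The law in (b) is a small perturbation of $\gamma$ that depends on $\varepsilon$. Its projections reveal very little of the displacement that it requires. The iteration must then take many short steps, each of which pays for an ill-conditioned Gramian.

### 4.1 Estimates for the lower bound

Write $h_k=t_{k+1}-t_k$, $d_k=\|\delta_k\|_{L^2}$ and $r_k=r(\mu_{t_k})$. Reusing the old one-dimensional couplings after the update gives the standard descent estimate (see [VKM25]). For $\alpha_k>0$,
$$
r_{k+1}^2\le r_k^2-\Big(\frac2{\alpha_k}-\frac1n\Big)d_k^2\le r_k^2-\frac{d_k^2}n .\tag{9}
$$
The outer inequality is trivial for $\alpha_k=0$. Call a law *symmetric* if it is invariant under all signed permutations of the coordinates.

**Lemma 3 (Energy of a slow iteration).** If $\mu_0\neq\gamma$ is symmetric and $H(\mu_0)<\infty$, every controller (8) satisfies
$$
\mathcal E_u\ge c\,\frac{\|z(1)-z(0)\|_{L^2}^{4\nu-2}}{r(\mu_0)^{4\nu-4}} .
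$$

*Proof.* By induction, each $\mu_{t_k}$ is symmetric and each $g_I[\mu_{t_k}]$ is equivariant. Hence $\mathbb E[\delta_k\delta_k^\top]$ commutes with all signed permutations and equals $(d_k^2/n)I$. By (1),
$$
\mathcal E_u=\sum_k\mathbb E[\delta_k^\top\mathcal G_k^{-1}\delta_k]=\sum_k\frac{d_k^2}n\operatorname{tr}\mathcal G_k^{-1}\ge c\sum_kd_k^2h_k^{1-2\nu}.
$$
Hölder's inequality gives
$$
\sum_kd_k\le\Big(\sum_kd_k^2h_k^{1-2\nu}\Big)^{\frac1{4\nu-2}}\Big(\sum_kd_k^2\Big)^{\frac{\nu-1}{2\nu-1}}\Big(\sum_kh_k\Big)^{\frac12}.
$$
The left side is at least $\|z(1)-z(0)\|_{L^2}$. On the right, $\sum h_k=1$, and $\sum d_k^2\le n\,r_0^2$ by (9). ∎

For $n\ge2$, define
$$
\Lambda_\ell=\frac{\ell!}{n(n+2)\cdots(n+2\ell-2)},\qquad\text{so that}\qquad\frac1n\le\frac{\Lambda_{\ell+1}}{\Lambda_\ell}\le\frac12\quad\text{and}\quad\Lambda_\ell\le2^{-\ell}.\tag{10}
$$

**Lemma 4 (Nearly invisible initial laws).** Let $n\ge2$ and let $\ell$ be a positive multiple of $4$. There are $\eta>0$ and a symmetric law $\mu_0\ne\gamma$, with $d\mu_0/d\gamma$ smooth and valued in $[1/2,3/2]$, such that
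$$
H(\mu_0)\le2\eta^2,\qquad r(\mu_0)^2\le4\Lambda_\ell\,\eta^2 .
$$
Moreover, if $X\sim\mu_0$ and $X'\in L^2$ satisfies $r(X')^2\le\Lambda_\ell\eta^2/(128\ell)$, then
$$
\|X'-X\|_{L^2}\ge\frac{\eta}{8\sqrt\ell}.
$$

*Proof.* See Appendix B. ∎

### 4.2 Proof of Theorem 1

(a) Take $\alpha_k=1/2$ and $N=\lceil3\varepsilon^{-2}\rceil$. Lemma 2 with $M=I/2$ and $L=I$ gives
$$
H(\mu_{t_{k+1}})\le H(\mu_{t_k})-\tfrac38r_k^2 .
$$
Thus $\sum_{k<N}r_k^2\le\frac83H(\mu_0)$. Since $r_k$ is nonincreasing, (4) follows. By (9) and summation by parts,
$$
\sum_{k<N}(k+1)d_k^2\le n\sum_{k<N}r_k^2\le\tfrac83\,nH(\mu_0).
$$
Choose $h_k=Z^{-1}(k+1)^{-1/(2\nu-1)}$, where $Z$ makes the lengths sum to one. Then $Z\le\frac32N^{(2\nu-2)/(2\nu-1)}$, and (1) yields
$$
\mathcal E_u\le K\sum_kd_k^2h_k^{1-2\nu}=KZ^{2\nu-1}\sum_k(k+1)d_k^2\le KN^{2\nu-2}H(\mu_0).
$$

(b) Let $\varepsilon^2\le\Lambda_4/1024$, and let $\ell$ be the largest multiple of $4$ with $\Lambda_\ell\ge256\,\ell\varepsilon^2$. By (10) and maximality,
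$$
\ell\le2\log_2(1/\varepsilon),\qquad\Lambda_\ell\le n^4\Lambda_{\ell+4}\le512\,n^4\ell\varepsilon^2 .
$$
Take $\mu_0$ from Lemma 4. If (4) holds, then $r(\mu_1)^2\le2\varepsilon^2\eta^2\le\Lambda_\ell\eta^2/(128\ell)$. Lemmas 3 and 4 now give
$$
\mathcal E_u\ge c\,\frac{(\eta^2/\ell)^{2\nu-1}}{(\Lambda_\ell\eta^2)^{2\nu-2}}\ge c\,\ell^{-(4\nu-3)}\varepsilon^{-4(\nu-1)}\eta^2 .
$$
Since $\eta^2\ge H(\mu_0)/2$, the proof is complete. ∎

## 5 Sliced Feedback for General Controllable Systems

We now allow any $\nu\ge1$ and consider the feedback
$$
u(t)=-\lambda_t\,C_t^\top g_{L_t}[\mu_t](z(t)).\tag{11}
$$
The gain $\lambda_t\ge0$ and the matrix $L_t$ form a *schedule*, which is fixed without knowledge of $\mu_0$. The input depends only on the current state and its images under the current one-dimensional transport maps.

A *solution* is a process with absolutely continuous paths that satisfies $\dot z=C_tu$ and (11) almost everywhere. Its laws must be absolutely continuous, with locally bounded second moments. The *sampled implementation* with period $h$ applies
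$$
u(t)=-\lambda_{t_i}C_t^\top g_{L_{t_i}}[\mu_{t_i}](z(t_i)),\qquad t\in[t_i,t_i+h),\tag{12}
$$
which is an explicit recursion like (8).

### 5.1 Construction of the direction schedule

Proposition 1 suggests the adjoint equation $\dot L=\lambda Q_tL$. We want $L$ to be large at the end, so that $J_L$ controls the error. We also want it to be small at the start, so that $J_L$ is controlled by the entropy. Without full actuation we control only the determinant of the adjoint flow, which guarantees one strongly expanded direction. We therefore add one dimension at a time.

Fix $\mathcal I=[s,s']\subset[0,1]$ and $R\ge e$. Divide $\mathcal I$ into $n$ equal intervals $\mathcal I_k=[\tau_{k-1},\tau_k]$, and set
$$
\kappa=\min\Big\{1,\ \min_k\lambda_{\min}(\mathcal G(\mathcal I_k))\Big\},\qquad\lambda=\kappa^{-1}\log R\ge1.\tag{13}
$$
We construct subspaces $E_k$ of dimension $k$, with orthogonal projections $\Pi_k$, by descending induction. Start from $E_n=\mathbb R^n$ and $L^{(n)}(\tau_n)=RI$.

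Suppose $L^{(k)}(\tau_k)$ has range in $E_k$ and norm at most $R$. Solve
$$
\dot L^{(k)}=\lambda\,\Pi_kQ_t\Pi_k\,L^{(k)}\tag{14}
$$
backward on $\mathcal I_k$. The range stays in $E_k$. The norm stays at most $R$, because $Q_t\succeq0$. Let $\Psi_k:E_k\to E_k$ be the propagator of (14) from $\tau_k$ to $\tau_{k-1}$. Liouville's formula gives
$$
\det\Psi_k=\exp\big(-\lambda\operatorname{tr}(\Pi_k\mathcal G(\mathcal I_k)\Pi_k)\big)\le R^{-k}.
$$
Hence some unit vector $e_k\in E_k$ satisfies $|\Psi_k^\top e_k|\le1/R$. Define
$$
E_{k-1}=E_k\cap e_k^\perp,\qquad L^{(k-1)}(\tau_{k-1})=\Pi_{k-1}L^{(k)}(\tau_{k-1}).
$$
The part removed is $e_ke_k^\top\Psi_kL^{(k)}(\tau_k)$, so
$$
\|L^{(k)}(\tau_{k-1})-L^{(k-1)}(\tau_{k-1})\|\le1.\tag{15}
$$
The induction ends with $E_0=\{0\}$ and $L^{(0)}(s)=0$. The schedule is $\lambda_t=\lambda$ and $L_t=L^{(k)}(t)$ on $[\tau_{k-1},\tau_k)$.

### 5.2 Accuracy and energy bounds

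**Proposition 2 (One round).** Use the schedule of Section 5.1, and let $H(\mu_s)<\infty$. The sampled implementation satisfies
$$
H(\mu_{s'})+\tfrac12R^2r(\mu_{s'})^2\le K\lambda^{n-1}H(\mu_s),\qquad\mathcal E_u(\mathcal I)\le K\lambda^nH(\mu_s)\tag{16}
$$
whenever $h$ divides $|\mathcal I|/n$ and lies below a threshold independent of $\mu_s$. The closed loop (11) also has a solution on $\mathcal I$ that satisfies (16). If $\mu_s$ is Gaussian, this solution has Gaussian laws.

*Proof.* We first treat (12). Put
$$
U_k=H(\mu_{\tau_k})+J_{L^{(k)}(\tau_k)}(\mu_{\tau_k}),\qquad U_0=H(\mu_s).
$$
Fix $k$. Write $z(\tau_{k-1})=S+P$ and $z(\tau_k)=S'+P'$, with $S,S'\in E_k$ and $P,P'\in E_k^\perp$.

*The component in $E_k$.* All directions used on $\mathcal I_k$ lie in $E_k$. The sampled field $g_i$ therefore takes values in $E_k$ and depends only on $\Pi_kz(t_i)$ and its law. This component evolves autonomously:
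$$
\Pi_kz(t_{i+1})=\Pi_kz(t_i)-M_ig_i,\qquad M_i=\lambda\,\Pi_k\mathcal G([t_i,t_{i+1}])\Pi_k .
$$
The energy of the step is $\lambda\,\mathbb E[g_i^\top M_ig_i]$. With $\beta=\lambda q_+h$, we have $\|M_i\|\le\beta$, and (14) gives
$$
\|L^{(k)}(t_{i+1})-L^{(k)}(t_i)-M_iL^{(k)}(t_i)\|\le R\beta^2 .
$$
Take $h$ so small that $\beta\le1/(2R^2)$ and $(1+14R^4\beta^2)^{1/h}\le2$. Iterating Proposition 1 in $E_k$, we obtain
$$
H(S')+J_{L^{(k)}(\tau_k)}(\mu_{\tau_k})+\frac{\mathcal E_u(\mathcal I_k)}\lambda\le2\Big(H(S)+J_{L^{(k)}(\tau_{k-1})}(\mu_{\tau_{k-1}})\Big)\le6U_{k-1}.\tag{17}
$$
The last step uses $H(S)\le H(\mu_{\tau_{k-1}})$, (5) and (15).

*The orthogonal component.* The input on $\mathcal I_k$ is a function of $S$. Thus $P'=P+D(S)$, where $\mathbb E|D(S)|^2\le q_+\mathcal E_u(\mathcal I_k)$. Translating a law $\pi$ with mean $m$ by a vector $D$ changes its entropy to
$$
H(\pi)+m^\top D+\tfrac12|D|^2\le2H(\pi)+|D|^2,
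$$
because $|m|^2\le2H(\pi)$. Write $H(P\mid S)$ for the expected entropy of the conditional law. Since $S'$ is a function of $S$, convexity and the chain rule give
$$
H(P'\mid S')\le H(P'\mid S)\le2H(P\mid S)+q_+\mathcal E_u(\mathcal I_k)\le(2+6q_+\lambda)U_{k-1}.
$$

Adding this to (17) yields $U_k\le(8+6q_+\lambda)U_{k-1}$. The same argument bounds the entropy at every sampling instant in $\mathcal I_k$. For $k=n$ there is no orthogonal component, so $U_n\le6U_{n-1}$. Finally, $\mathcal E_u(\mathcal I_k)\le6\lambda U_{k-1}$ by (17). These estimates prove (16). The limit $h\to0$ is taken in Appendix C.1. ∎

**Theorem 2 (Polylogarithmic energy).** For every $\varepsilon\in(0,1/2]$ there is a bounded schedule, depending only on $(A,B,\Sigma_1,\varepsilon)$, with the following property. For every $\mu_0$ with $H(\mu_0)<\infty$, the closed loop (11) has a solution on $[0,1]$ with
$$
r(\mu_1)^2\le\varepsilon^2H(\mu_0),\qquad\mathcal E_u\le K\log^n(1/\varepsilon)\,H(\mu_0).
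$$
The sampled implementation satisfies the same bounds for all sufficiently small periods dividing $1/n$, uniformly in $\mu_0$.

*Proof.* Apply Proposition 2 on $[0,1]$. Since $\lambda^{n-1}\le KR$, it gives $r(\mu_1)^2\le K_1H(\mu_0)/R$ for a constant $K_1\ge e$. Take $R=K_1\varepsilon^{-2}$. Then $\lambda\le K\log(1/\varepsilon)$. ∎

**Remark 1.** For the double integrator, $n=\nu=2$, and the energy ratio falls from about $\varepsilon^{-4}$ to $O(\log^2(1/\varepsilon))$. The saving concerns energy only. The effective gain $\lambda R^2$ and the sampling rate used in the proof are polynomial in $1/\varepsilon$.

### 5.3 Gaussian marginals and exact steering

For $\mu=\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, the sliced field is affine:
$$
g_L[\mu](z)=\int\theta\theta^\top\Big[m+\Big(1-\frac{|\theta|}{\sqrt{\theta^\top\Sigma\theta}}\Big)(z-m)\Big]\sigma(d\omega),\qquad\theta=L\omega .
$$
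The mean and covariance thus obey a locally Lipschitz differential equation, and there is at most one solution with Gaussian laws. For Gaussians, a small sliced distance also implies a small entropy. This allows the rounds to be repeated at summable cost.

**Theorem 3 (Exact steering with finite energy).** There is a schedule, locally bounded on $[0,1)$ and depending only on $(A,B,\Sigma_1)$, with the following property. For every nondegenerate Gaussian initial law, the solution of (11) with Gaussian laws exists on $[0,1)$ and has finite total energy. As $t\nearrow1$, the state $x(t)$ converges in $L^2$ to a random vector with law $\rho_1$.

*Proof.* See Appendix C.2. ∎

No lower bound on the evolving covariance is assumed, in contrast to [ID26b, Theorem 1]. Our matrices $L_t$ are singular during part of each round when $n\geq2$. Some such degeneration is necessary.

**Proposition 3 (Well-conditioned slicing fails).** Let $\nu\ge2$. Consider a measurable schedule that is locally bounded on $[0,1)$, with $L_t$ invertible and $\sup_t\|L_t\|\|L_t^{-1}\|<\infty$. Then there is a translate $\mu_0$ of $\gamma$ such that, along every solution of (11), the mean of $\mu_t$ fails to converge to zero as $t\nearrow1$.

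*Proof.* See Appendix C.3. ∎

In particular, no scheduled gain makes (11) exact for all Gaussian initial laws when the slicing coordinates are fixed.

## 6 Conclusion

For a Gaussian target in whitening coordinates, reproducing the averaged sliced iteration through an underactuated system has worst-case energy ratio $\varepsilon^{-4(\nu-1)}$ up to logarithms, for step sizes in $[0,n)$. Letting the projection directions follow the adjoint dynamics reduces the ratio to $O(\log^n(1/\varepsilon))$ for all initial laws of finite entropy. It also gives exact finite-energy steering between nondegenerate Gaussians for every controllable time-invariant system.

We do not know the best power of the logarithm. For non-Gaussian initial laws, we have proved neither exact steering nor uniqueness of the continuous-time solution. Theorem 1(b) does not cover the single-direction variant of the finite-step controller.

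## Appendix A. Proof of Lemma 2

It suffices to treat $M\succ0$. The general case follows by applying the result to $M+tI$, letting $t\searrow0$, and using lower semicontinuity of $H$.

Let $\operatorname{ent}$ denote differential entropy, so that $H(X)=\frac12\mathbb E|X|^2-\operatorname{ent}(X)$ plus a constant. Jensen's inequality gives
$$
\tfrac12\mathbb E|X'|^2-\tfrac12\mathbb E|X|^2\le-\int(M\theta)^\top\mathbb E[a^\theta X]\,d\sigma+\int|M\theta|^2w(\theta)\,d\sigma.\tag{18}
$$

For the differential entropy we use McCann's Jacobian equation [McC97, Theorem 4.4]. If the gradient of a convex function $\varphi$ maps a density $f$ to a density $f'$, then $f=(f'\circ\nabla\varphi)\det D^2\varphi$ holds $f$-almost everywhere, where $D^2\varphi$ is the Alexandrov Hessian.

Let $\Omega$ be the interior of the convex hull of the support of $\mu$, so that $\mu(\Omega)=1$. For $z\in\Omega$ and $\theta\ne0$, the half-space mass $\mu\{y:\theta^\top y\le\theta^\top z\}$ lies in $(0,1)$ and is jointly continuous. Hence $\mathcal T_\mu^\theta(\theta^\top z)$ is continuous, and it is locally bounded in $z$, uniformly for bounded $\theta$. On $\Omega$ we can write $z-Mg_L[\mu](z)=M\nabla\varphi(z)$, where
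$$
\nabla\varphi(z)=\int\Big[(M^{-1}-\theta\theta^\top)z+\theta\,\mathcal T^\theta_\mu(\theta^\top z)\Big]d\sigma .
$$
Since $\|M\|\|L\|^2<1$, the function $\varphi$ is strongly convex. In particular, $X'$ has a density.

Let $j_\theta(z)=(\mathcal T_\mu^\theta)'(\theta^\top z)$, with $j_0=1$. Fatou's lemma, applied to the difference quotients of the monotone integrands, gives for almost every $z\in\Omega$
$$
D^2\varphi(z)\succeq\int\big[M^{-1}+(j_\theta(z)-1)\theta\theta^\top\big]d\sigma .
$$
Put $s_\theta=\theta^\top M\theta\le\|M\|\|L\|^2<1$. Since $\log\det$ is monotone and concave,
$$
\log\det(MD^2\varphi)\ge\int\log(1-s_\theta+s_\theta j_\theta)\,d\sigma .
$$
The integrand is bounded below, so Fubini's theorem applies. It is also at least $s_\theta\log j_\theta$. The Jacobian equation in dimensions $n$ and $1$ therefore yields
$$
\operatorname{ent}(X')-\operatorname{ent}(X)\ge\int_{\theta\ne0}s_\theta\big[\operatorname{ent}(\gamma_\theta)-\operatorname{ent}(\mu_\theta)\big]d\sigma.\tag{19}
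$$
Finally, $\mathbb E(\theta^\top X)^2-|\theta|^2=2w(\theta)+2\mathbb E[a^\theta T^\theta]$. Together with (3), this gives
$$
\operatorname{ent}(\gamma_\theta)-\operatorname{ent}(\mu_\theta)=\mathrm{KL}(\mu_\theta|\gamma_\theta)-\frac{w(\theta)+\mathbb E[a^\theta T^\theta]}{|\theta|^2}\ge-\frac{\mathbb E[a^\theta T^\theta]}{|\theta|^2}.
$$
Insert this bound into (19) and subtract the result from (18). By the definition of $\xi$, we obtain (6). ∎

## Appendix B. Proof of Lemma 4

Harmonic polynomials are known to have exponentially small projections under the Gaussian measure [Dav81, DJ89]. We derive the identities that we need.

*A harmonic mode.* Let $p$ be the multiple of $\sum_{i<j}\operatorname{Re}(z_i+\mathrm iz_j)^\ell$ with $\|p\|_{L^2(\gamma)}=1$. The sum is nonzero, since it equals $n-1$ at $(1,0,\dots,0)$. The polynomial $p$ is harmonic and homogeneous of degree $\ell$. It is invariant under signed permutations because $4$ divides $\ell$. Gaussian integration by parts gives $\|\nabla p\|^2_{L^2(\gamma)}=\ell$.

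Let $G\sim\gamma$, and let $\mathsf h_\ell$ be the normalized Hermite polynomial of degree $\ell$. For unit $\omega$, the mean value property gives
$$
\mathbb E\big[p(G)e^{t\omega^\top G-t^2/2}\big]=\mathbb E\,p(G+t\omega)=t^\ell p(\omega).
$$
Comparing powers of $t$, we find
$$
\mathbb E[p(G)\mid\omega^\top G]=\tilde p(\omega)\,\mathsf h_\ell(\omega^\top G),\qquad\tilde p=\sqrt{\ell!}\,p,\qquad\int\tilde p^2d\sigma=\frac{\ell!}{\mathbb E|G|^{2\ell}}=\Lambda_\ell.\tag{20}
$$
On the sphere, $\tilde p$ is orthogonal to all polynomials of degree below $\ell$. By the Funk–Hecke formula, $\int\tilde p(\omega)(\omega^\top z)^\ell d\sigma$ is a multiple of $p(z)$. Pairing with $p$ and using (20) identifies the constant in
$$
p(z)=\Lambda_\ell^{-1}\int\tilde p(\omega)\,\mathsf h_\ell(\omega^\top z)\,\sigma(d\omega).\tag{21}
$$

*Truncation.* Let $f$ be $p$ times a smooth, compactly supported radial cutoff. Then $f$ is invariant under signed permutations and has $\gamma$-mean zero. Let $\chi\in C_c^\infty(\mathbb R)$ approximate $\mathsf h_\ell$ in the Sobolev space $W^{1,2}(\mathcal N(0,1))$, and put
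$$
\psi(z)=\Lambda_\ell^{-1}\int\tilde p(\omega)\,\chi(\omega^\top z)\,\sigma(d\omega).
$$
By (21), $\psi$ approximates $p$ in $W^{1,2}(\gamma)$. We may therefore fix the cutoff and $\chi$ so that, in the Gaussian $L^2$ norms,
$$
\|f\|^2\le2,\quad\int\big\|\mathbb E[f(G)\mid\omega^\top G]\big\|^2d\sigma\le2\Lambda_\ell,\quad\int f\psi\,d\gamma\ge\tfrac12,\quad\|\chi'\|^2\le2\ell,\quad\|\nabla\psi\|^2\le2\ell .
$$
Set $\mu_0=(1+\eta f)\gamma$ with $\eta\|f\|_\infty\le1/2$. Then $H(\mu_0)\le2\eta^2$. The projection of $\mu_0$ along $\omega$ has density ratio $1+\eta\,\mathbb E[f(G)\mid\omega^\top G]$. Hence (3) gives $r(\mu_0)^2\le4\Lambda_\ell\eta^2$.

*The displacement.* Write $d=\|X'-X\|_{L^2}$ and $r'=r(X')$. Both $\psi$ and $\chi$ have bounded second derivatives. Expand $\psi$ around $X$, and expand $\chi$ around the Gaussian variable in each optimal one-dimensional coupling. For a constant $\Gamma$ independent of $\eta$ and $X'$, this gives
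$$
|\mathbb E\psi(X')-\mathbb E\psi(X)|\le\sqrt{3\ell}\,d+\Gamma d^2,\qquad|\mathbb E\psi(X')-\mathbb E\psi(G)|\le\sqrt{2\ell/\Lambda_\ell}\;r'+\Gamma r'^2 .
$$
On the other hand, $\mathbb E\psi(X)-\mathbb E\psi(G)\ge\eta/2$. If $r'^2\le\Lambda_\ell\eta^2/(128\ell)$ and $d<\eta/(8\sqrt\ell)$, it follows that
$$
\frac\eta2\le\frac{\sqrt3}8\,\eta+\frac\eta8+\Gamma\eta^2 .
$$
This is false once $\Gamma\eta\le1/8$. Any sufficiently small $\eta$ therefore has the required properties. ∎

## Appendix C. Proofs in Section 5

### C.1 The continuous-time limit in Proposition 2

Let $z^h$ and $\mu^h$ be the sampled process and its laws, and let $\lfloor t\rfloor$ be the last sampling instant not after $t$. The entropies $H(\mu^h_{\lfloor t\rfloor})$ are bounded uniformly in $t$ and $h$. By Lemma 1 and (2), so are the second moments and the $L^2$ norms of the sampled fields.

The curves $\mu^h$ are thus uniformly Lipschitz in $W_2$ and lie in a $W_1$-compact set. By the Arzelà–Ascoli theorem, along a subsequence, $\mu^h_t$ and $\mu^h_{\lfloor t\rfloor}$ converge narrowly for every $t$ to a continuous curve $\mu_t$. Its entropy is bounded by lower semicontinuity, so each $\mu_t$ has a density.

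We next show that the fields converge. Suppose $\mu^j\to\mu$ narrowly with bounded entropy, and $\theta_j\to\theta$. Then for every $\phi\in C_c(\mathbb R^n)$,
$$
\int\phi\,a_{\mu^j}^{\theta_j}\,d\mu^j\to\int\phi\,a^\theta_\mu\,d\mu.\tag{22}
$$
For $\theta=0$, this follows from $w(\theta_j)\le|\theta_j|^2H$. Otherwise, realize $X_j\to X$ almost surely, with $X_j\sim\mu^j$ and $X\sim\mu$. The distribution functions $F_j$ of $\theta_j^\top X_j$ converge uniformly to the continuous distribution function $F$ of $\theta^\top X$. Thus
$$
F_j(\theta_j^\top X_j)\to F(\theta^\top X)\in(0,1)\quad\text{almost surely}.
$$
Applying the Gaussian quantile function shows that the displacements converge almost surely. They are bounded in $L^2$, which proves (22).

Now differentiate $\mathbb E\zeta(z^h(t))$ for $\zeta\in C_c^\infty(\mathbb R^n)$. Replacing $\nabla\zeta(z^h(t))$ by $\nabla\zeta(z^h(\lfloor t\rfloor))$ causes an error $O(h)$. By (22) and dominated convergence in $(t,\omega)$, the curve $\mu_t$ solves the continuity equation with velocity $-\lambda Q_tg_{L_t}[\mu_t]$.

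This velocity is square integrable. The superposition principle [AGS08, Theorem 8.2.1] then provides a process with laws $\mu_t$ whose paths are integral curves of the velocity. That process is a solution of (11).

The functionals $H$ and $r$ are narrowly lower semicontinuous. The energy is lower semicontinuous along our subsequence by (22), Fatou's lemma in $t$, and the formula
$$
\int|u|^2d\mu=\sup_{\phi\in C_c}\int\big(2\phi^\top u-|\phi|^2\big)\,d\mu .
$$
Hence (16) passes to the limit. If $\mu_s$ is Gaussian, every sampled step is affine. The sampled laws and their limits are then Gaussian. ∎

### C.2 Proof of Theorem 3

For $j\ge0$, let $s_j=1-2^{-j}$. On $[s_j,s_{j+1}]$ use the schedule of Section 5.1 with $R_j=\exp(2^j)$. By (1) and (13), its gain is at most $K2^{2\nu j}$. Concatenating the Gaussian solutions of Proposition 2 gives a solution on $[0,1)$.

Put $H_j=H(\mu_{s_j})$ and $r_j=r(\mu_{s_j})$. Iterating (16) gives, for $j\ge1$,
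$$
H_j\le e^{Kj^2}H_0,\qquad r_j^2\le e^{Kj^2-2^j}H_0.\tag{23}
$$
In particular, $r_j\to0$.

We claim that $H(\mu)\le Kr(\mu)^2$ for $\mu=\mathcal N(m,\Sigma)$ with $r(\mu)$ sufficiently small. As in the Gaussian coercivity estimate of [ID26b],
$$
r(\mu)^2=\frac{|m|^2}n+\int\big(\sqrt{\omega^\top\Sigma\omega}-1\big)^2d\sigma .
$$
If $r(\mu)\le1$, then $\operatorname{tr}\Sigma\le4n$, so the integrand is at least $c\,(\omega^\top(\Sigma-I)\omega)^2$. Hence
$$
r(\mu)^2\ge c\big(|m|^2+\|\Sigma-I\|_{\rm F}^2\big).
$$
When $\|\Sigma-I\|\le1/2$, we also have
$$
2H(\mu)=|m|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\le|m|^2+\|\Sigma-I\|_{\rm F}^2 .
$$
This proves the claim.

For all large $j$, the claim, (16) and (23) give
$$
\mathcal E_u([s_j,s_{j+1}])\le K2^{2\nu nj}r_j^2\le e^{Kj^2-2^j}H_0 .
$$
The total energy is therefore finite. Since $\dot z=C_tu$, the state $z(t)$ converges in $L^2$ as $t\nearrow1$. Its limit has law $\gamma$ because $r_j\to0$. Equivalently, the limit of $x(t)$ has law $\rho_1$. ∎

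### C.3 Proof of Proposition 3

Since $\int a^\theta_\mu\,d\mu=\theta^\top\!\int z\,d\mu$, the mean $\bar z$ of any solution satisfies
$$
\dot{\bar z}=-\frac{\lambda_t}n\,Q_tL_tL_t^\top\bar z.\tag{24}
$$
Choose an invertible $U$ with $UBB^\top U^\top=\operatorname{diag}(I,0)$. The zero block is nonempty because $\nu\ge2$. Put $y=Ue^{-A(1-t)}\Sigma_1^{1/2}\bar z$, and split $y=(y_1,y_2)$ accordingly. Then
$$
\dot y=\tilde Ay-\operatorname{diag}(I,0)P_t\,y,\qquad\tilde A=UAU^{-1}.
$$
By the condition-number assumption, the symmetric matrix $P_t$ satisfies $p_tI\preceq P_t\preceq\Gamma p_tI$ for some $p_t\ge0$ and a fixed $\Gamma\ge1$.

We always have $|\dot y_2|\le\|\tilde A\||y|$. When $|y_1|\ge\Gamma|y_2|$,
$$
y_1^\top(P_ty)_1\ge p_t|y_1|\big(|y_1|-\Gamma|y_2|\big)\ge0,
$$
so $\frac d{dt}|y_1|\le\|\tilde A\||y|$ there. Consequently, $F=\max\{|y_1|,\Gamma|y_2|\}$ satisfies $\dot F\le2\Gamma\|\tilde A\|F$ almost everywhere.

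Prescribe $y_1(t_0)=0$ and $|y_2(t_0)|=1$. By Gronwall's inequality, $|y|$ and $|\dot y_2|$ are bounded on $[t_0,1)$, independently of $t_0$. For $t_0$ close to $1$, this gives $|y_2|\ge1/2$ on $[t_0,1)$. Solving the linear equation (24) backward from $t_0$ to $0$ gives the required initial mean. ∎
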